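\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\Ag}{\mathsf{A}}
\newcommand{\Sec}{\mathsf{P}}
\newcommand{\init}{\mathsf{root}}
\newcommand{\pull}{\triangleleft}
\newcommand{\push}{\triangleright}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\tell}{\mathit{tell}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\step}[1]{\par\smallskip\noindent\fbox{#1}\ }

\title{Exact Worst-Case Call Counts for Epistemic Gossip Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
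\maketitle

\begin{abstract}
We study how many calls a correct and terminating epistemic gossip protocol for $n\geq 3$ agents needs in the worst case, when agents notice exactly the calls they take part in. For push-pull calls, such a protocol exists over a directed network if and only if the network has a strongly connected dominating set, and the optimum is then $2n-3$. The lower bound solves a problem of Apt and Wojtczak. For push calls the optimum is $2n-2$ over every strongly connected network. For pull calls it is $3n-4$ over the complete graph and $(n-1)^2+1$ over the directed ring. The optimal protocols depend on the network and are not symmetric, but they need neither fairness nor nested knowledge.
\end{abstract}

\section{Introduction}

Each of $n$ agents holds a secret, and by calling one another the agents have to make every secret known to all (see \cite{HHL88} for a survey). If a planner fixes the order of the calls, the price of this task has long been known. It is $2n-4$ calls for $n\geq4$ when a call carries secrets both ways \cite{Tij71,BS72,HMS72}, and $2n-2$ calls when it carries them one way \cite{HS74}.

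In an \emph{epistemic gossip protocol} \cite{ADGH14} there is no planner. An agent decides from its own knowledge which calls it is willing to make, and it has no control over who goes next. Apt, Grossi and van der Hoek \cite{AGH16} gave such protocols an asynchronous semantics, with push-pull, push and pull calls, and analysed protocols for complete graphs and directed rings. Their strongest result for rings is that a protocol called R4 is correct and terminates for push-pull and for push calls. For pull calls R4 has infinite computations, and their positive results on termination over rings assume a fair scheduler.

The closest later work is by Apt and Wojtczak. They extended R4 to connected undirected graphs \cite{AW18}, and observed in \cite{AW19} that $2n-3$ push-pull calls can be attained when no network is prescribed. Problem~6 of \cite{AW19} asks for a proof that every correct and terminating protocol for $n\geq4$ agents has a computation with more than $2n-4$ calls. They proved this for $n=4$. Livesey and Wojtczak \cite{LW21a,LW21b} treated \emph{propositional} protocols, in which an agent consults only its current set of secrets. These need a complete communication graph and, for $n\geq4$, at least $2n-2$ calls in the worst case. To our knowledge, for protocols with knowledge operators the problem has remained open for $n\geq5$.

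\paragraph{Contribution and outline}
We sharpen the termination results of \cite{AGH16} to exact bounds, for both kinds of network and all three modes considered there. For two of the modes we cover every network. The \emph{cost} of a terminating protocol is the length of its longest computation.

\begin{theorem}\label{thm:main}
Let $G$ be a directed network on $n\geq3$ agents, each of whom notices exactly the calls in which it is the caller or the callee.
\begin{enumerate}[(i)]
\item In the push-pull mode, a correct and terminating protocol over $G$ exists if and only if $G$ has a strongly connected dominating set. The least cost of such a protocol is then $2n-3$.
\item In the push mode, a correct and terminating protocol over $G$ exists if and only if $G$ is strongly connected. The least cost is then $2n-2$.
\item In the pull mode, the least cost of a correct and terminating protocol is $3n-4$ if $G$ is complete, and $(n-1)^2+1$ if $G$ is a directed ring.
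\end{enumerate}
The negative statements hold for guards of any modal depth. Each optimum is attained by a protocol, in general not symmetric, whose guards contain no nested modalities.
\end{theorem}

Part (i) solves Problem~6 of \cite{AW19} for all $n\geq4$. Part (iii) shows that pull gossip over a ring can terminate without fairness. It also separates push from pull, although for a planner the two are mirror images. Part (ii) is a direct implementation of the classical schedule of \cite{HS74} and is included for comparison. The protocols R1--R4 of \cite{AGH16} are symmetric, and we show that on rings of even size linear cost is possible only if symmetry is given up.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:trees} deals with parts (i) and (ii), and Sections~\ref{sec:complete} and~\ref{sec:ring} with part (iii). The lemmas and propositions are proved in the appendix.

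\section{Gossip protocols over networks}\label{sec:prelim}

We use the framework of \cite{AGH16}, with the network as a parameter.

\subsection{Syntax}

Let $\Ag$ be a set of $n\geq3$ \bfe{agents}. Agent $a$ owns the \bfe{secret} $p_a$, and $\Sec$ is the set of all $n$ secrets. A \bfe{network} is a loopless directed graph $G$ on $\Ag$. An arc from $a$ to $b$ permits a \bfe{call} with caller $a$ and callee $b$. There are three \bfe{modes}:
\begin{description}
\item[push-pull,] written $(a,b)$: each of the two agents receives all secrets of the other;
\item[push,] written $a\push b$: the callee receives all secrets of the caller;
\item[pull,] written $a\pull b$: the caller receives all secrets of the callee.
\end{description}

Formulas are given by $\phi::=F_ap\mid\neg\phi\mid\phi\wedge\phi\mid K_a\phi$, where $F_ap$ says that $a$ holds the secret $p$ and $K_a\phi$ that $a$ knows $\phi$. For $T\subseteq\Sec$ we abbreviate $\bigwedge_{p\in T}F_ap$ to $F_aT$. We write $\Exp_a$ for $F_a\Sec$, read as `$a$ is an \bfe{expert}'.

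A \bfe{guard} of $a$ is a Boolean combination of formulas $K_a\phi$. Inside guards we write $F_ap$ for the equivalent formula $K_aF_ap$. A \bfe{rule} of $a$ has the form $\psi\to\mathsf{c}$, where $\psi$ is a guard of $a$ and $\mathsf{c}$ is a call along an arc leaving $a$. A \bfe{protocol} over $G$ gives each agent a finite, possibly empty, set of rules, all in the same mode.

\subsection{Semantics}

In the initial situation $\init$ each agent holds just its own secret. For a finite sequence $\cc$ of calls, $\cc(\init)$ is the resulting distribution of secrets and $|\cc|$ is the number of calls. A dot denotes concatenation.

The \bfe{view} of $a$ after $\cc$ lists, in order, the calls of $\cc$ in which $a$ takes part, each with the set of secrets that $a$ holds immediately after it. We write $\cc\sim_a\dd$ if $a$ has the same view after both sequences.\footnote{In particular, the callee notices a one-way call. This is spelled out in \cite{AGH18} for the call types of \cite{AGH16}, and our pull protocols depend on it. In \cite{AGH16} an agent does not distinguish $(a,b)$ from $(b,a)$; our proofs apply under that convention as well. They also apply if $K_a$ ranges over all call sequences, as in \cite{AW19}, and not only over those along arcs of $G$.}
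The formula $F_ap$ is true after $\cc$ if $a$ holds $p$ in $\cc(\init)$. The formula $K_a\phi$ is true after $\cc$ if $\phi$ is true after every finite sequence $\dd\sim_a\cc$ of calls over $G$.

Fix a protocol. A call is \bfe{enabled} after $\cc$ if it belongs to a rule whose guard is true after $\cc$. An agent is enabled if it is the caller of an enabled call, and \bfe{disabled} otherwise. A sequence is \bfe{legal} if each of its calls is enabled after the calls that precede it. A \bfe{computation} is a legal sequence that is infinite or leaves every agent disabled.

The lower bounds of Theorem~\ref{thm:main} use only the following property of guards (compare \cite[Lemmas 3 and 4]{AW19}). For $X\subseteq\Ag$, let $\cc|X$ be the subsequence of the calls of $\cc$ that have both participants in $X$.

\begin{fact}\label{fact:local}
The calls that an agent is enabled to make depend only on its view. Consequently:
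\begin{enumerate}[(i)]
\item they are unchanged by a call in which the agent takes no part;
\item if $\cc$ is legal and none of its calls has exactly one participant in $X$, then $\cc|X$ is legal, and each agent of $X$ is enabled to make the same calls after $\cc|X$ as after $\cc$.
\end{enumerate}
\end{fact}

For (ii), note that deleting the calls outside $X$ changes no view in $X$ at any stage. To verify our protocols we need two more observations.

\begin{fact}\label{fact:know}
\begin{enumerate}[(i)]
\item $K_a\phi$ implies $\phi$.
\item If a call passes the secrets of $a$ to $b$ at a moment when $a$ holds all of $T$, then $K_aF_bT$ is true from that call on.
\end{enumerate}
\end{fact}

Indeed, $\sim_a$ is reflexive, and a call as in (ii) occurs in every sequence that gives $a$ the same view.

\subsection{Correctness and cost}

A protocol is \bfe{correct} if all agents are experts after each finite computation, and it \bfe{terminates} if it has no infinite computation. We call a protocol with both properties a \bfe{solution}. By K\"onig's lemma a solution has finitely many legal sequences, so its cost is finite. In a solution every legal sequence extends to a finite computation, which makes everybody an expert.

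We shall use one classical result.

\begin{fact}[\cite{Tij71,BS72,HMS72}]\label{fact:classic}
Every sequence of push-pull calls after which all $n$ agents are experts has length at least $2n-4$.
\end{fact}

\section{Two tree protocols}\label{sec:trees}

This section concerns the push-pull and push modes over an arbitrary network. A \bfe{strongly connected dominating set}, or \bfe{core}, is a nonempty set $D\subseteq\Ag$ that induces a strongly connected subgraph and has an arc to every agent outside $D$. In a strongly connected network $\Ag$ itself is a core. The directed path $1\to2\to3$ has none.

\begin{proposition}\label{prop:core}
A network over which a push-pull solution exists has a core.
\end{proposition}

Both protocols below gather the secrets along one tree and distribute them along another, as in \cite{HS74}. They are built from the rule
\[
\tell(u,v,T):\qquad F_uT\wedge\neg K_uF_vT\ \to\ (u,v),
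\]
with the call $u\push v$ in the push mode. This is a variant of the rule of R4, in which the caller waits until it holds the whole set $T$.

\paragraph{Tree protocol T1}
For push-pull calls we choose the trees so that the last gathering call is the same in every computation.

\begin{lemma}\label{lem:trees}
If $G$ has a core, then there exist
\begin{enumerate}[(i)]
\item an arc of $G$, from an agent $r$ to an agent $x$;
\item a tree on $\Ag\setminus\{x\}$ with root $r$ and parent function $\pi$, whose other vertices are divided into \emph{active} and \emph{passive} ones, so that each active $v$ has an arc to $\pi(v)$, and each passive $v$ is a leaf with an arc from $\pi(v)$;
\item a tree on $\Ag$ with root $r$ and parent function $\sigma$, such that each $v\neq r$ has an arc from $\sigma(v)$.
\end{enumerate}
\end{lemma}

Let $T_v$ be the set of secrets owned by $v$ and its descendants in the first tree. Protocol T1 consists of the following rules, each assigned to its caller:
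\[
\begin{array}{ll}
\tell(v,\pi(v),T_v) & \text{for each active } v,\\[2pt]
\neg F_{\pi(v)}p_v\to(\pi(v),v) & \text{for each passive } v,\\[2pt]
\tell(r,x,T_r), & \\[2pt]
\tell(\sigma(v),v,\Sec) & \text{for each } v\neq r,x.
\end{array}
\]
In words, $r$ collects all secrets but one and then calls $x$. This creates two experts, and each remaining agent is informed by one further call.

\begin{proposition}\label{prop:T1}
Over a network with a core, T1 is a push-pull solution of cost at most $2n-3$.
\end{proposition}

We now show that no protocol does better. Say that a legal sequence \bfe{spans} a nonempty set $X\subseteq\Ag$ if all its calls lie within $X$ and, viewed as undirected edges, form a connected graph on $X$. Such a sequence has at least $|X|-1$ calls. The empty sequence spans every singleton. The first step is that a spanned group which is ready to make two disjoint calls to outsiders has already wasted a call.

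\begin{lemma}\label{lem:exits}
In a push-pull solution, let $\cc$ span $X$. Suppose that calls $(u,x)$ and $(w,y)$ are enabled after $\cc$, where $u,w$ are distinct agents in $X$ and $x,y$ are distinct agents outside $X$. Then the cost is at least $2n-3$.
\end{lemma}

The second step considers a largest proper subset of $\Ag$ that can be spanned. Except in one easy case, the scheduler can disable all its members and then span its complement. At that point either Lemma~\ref{lem:exits} applies, or all enabled calls share an agent, which forces another $n-1$ calls.

\begin{proposition}\label{prop:lower}
Every push-pull solution, over any network, has cost at least $2n-3$.
\end{proposition}

\paragraph{Tree protocol T2}
For push calls, let $G$ be strongly connected and fix any agent $r$. Take a spanning tree of $G$ directed towards $r$, with parent function $\pi$, and one directed away from $r$, with parent function $\sigma$. Define $T_v$ from the first tree as before. Protocol T2 has the rules
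\[
\tell(v,\pi(v),T_v)\quad\text{and}\quad\tell(\sigma(v),v,\Sec)\qquad\text{for each }v\neq r.
\]

\begin{proposition}\label{prop:T2}
Over a strongly connected network, T2 is a push solution of cost $2n-2$, and no push solution has smaller cost. Over other networks no push solution exists.
\end{proposition}

\section{A pull protocol over complete graphs}\label{sec:complete}

With pull calls an agent has to fetch the secrets itself, and it must find out when they are ready. Being called can serve as the signal. From now on $\Ag=\{1,\ldots,n\}$, and $\oplus$ and $\ominus$ denote addition and subtraction modulo $n$, with values in $\Ag$.

\paragraph{Collect and signal protocol (CS)}
The rules are
\[
\begin{array}{lll}
\text{(a)} & \neg F_np_j\ \to\ n\pull j & \text{for } 2\leq j\leq n-1,\\[2pt]
\text{(b)} & F_n(\Sec\setminus\{p_1\})\wedge\neg F_np_1\ \to\ n\pull1, & \\[2pt]
\text{(c)} & K_iF_{i\ominus1}p_i\wedge\neg F_ip_{i+1}\ \to\ i\pull(i+1) & \text{for } 1\leq i\leq n-1,\\[2pt]
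\text{(d)} & F_ip_{i+1}\wedge\neg\Exp_i\ \to\ i\pull n & \text{for } 1\leq i\leq n-2.
\end{array}
\]
Agent $n$ collects all secrets and leaves agent $1$ until last. That call starts a signal which travels along $1,2,\ldots,n-1$, and an agent fetches the secrets from $n$ only once the signal has reached it.

\begin{proposition}\label{prop:CS}
Over the complete graph, CS is a pull solution of cost at most $3n-4$.
\end{proposition}

The $n-2$ calls by which this exceeds a planner's schedule cannot be saved.

\begin{proposition}\label{prop:pulllower}
Every pull solution, over any network, has cost at least $3n-4$.
\end{proposition}

\section{Protocols over directed rings}\label{sec:ring}

In the directed ring, agent $i$ may call only $i\oplus1$. The ring is strongly connected, so T1 and T2 are optimal in their modes. The pull mode is different, because signals travel along the arcs while secrets travel against them.

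\paragraph{Ring protocol R5}
We continue the numbering of \cite{AGH16}. Every agent $i$ has the rule
\[
\neg\Exp_i\wedge\bigwedge_{p\in\Sec}(F_ip\to K_iF_{i\ominus1}p)\ \to\ i\pull(i\oplus1),
\]
and agent $1$ also has the starting rule $\neg F_1p_2\to1\pull2$. So a non-expert asks its successor for more secrets once it knows that its predecessor has all those it currently holds.

\begin{example}
For $n=3$ the only computation is $1\pull2,\ 2\pull3,\ 3\pull1,\ 1\pull2,\ 2\pull3$. Its last three calls turn agents $3$, $1$ and $2$ into experts, in this order.
\end{example}

\begin{proposition}\label{prop:R5}
Over the directed ring, R5 is a pull solution. It has a single computation, of length $(n-1)^2+1$.
\end{proposition}

\begin{proposition}\label{prop:ringlower}
Every pull solution over the directed ring has cost at least $(n-1)^2+1$.
\end{proposition}

\paragraph{Symmetric protocols}
A ring protocol is \bfe{symmetric} if rotating the names of all agents and secrets by one position turns the rules of each agent $i$ into those of $i\oplus1$. Protocol R4 is symmetric, whereas ours single out an agent. The next result explains why.

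\begin{proposition}\label{prop:sym}
Over the directed ring the following hold.
\begin{enumerate}[(i)]
\item If $n$ is even, then in each mode every symmetric solution has cost at least $n^2/4$.
\item In the pull mode, no symmetric protocol without nested modalities is a solution.
\end{enumerate}
\end{proposition}

Table~\ref{tab:costs} collects the optimal costs. Its last two rows also use the fact that pull calls, like push calls, can spread all secrets only over a strongly connected network.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Network & push-pull & push & pull\\
\hline
complete graph & $2n-3$ & $2n-2$ & $3n-4$\\
directed ring & $2n-3$ & $2n-2$ & $(n-1)^2+1$\\
any strongly connected network & $2n-3$ & $2n-2$ & $\geq3n-4$, if solvable\\
with a core, not strongly connected & $2n-3$ & none & none\\
without a core & none & none & none\\
\hline
\end{tabular}
\caption{Least cost of a solution for $n\geq3$ agents; `none' means that no solution exists.}
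\label{tab:costs}
\end{table}

\section{Conclusions}

Over the complete graph with $n\geq4$ agents, doing without a planner costs no extra call in the push mode, exactly one in the push-pull mode, and exactly $n-2$ in the pull mode. Over the directed ring, it raises the cost of the pull mode from linear to quadratic. These lower bounds depend on the guards only through Fact~\ref{fact:local}, so they persist for any language of guards evaluated on an agent's own view.

Two matters are left open. First, we have not characterized the networks that admit a pull solution, nor found the optimal pull cost for a general network. Second, Proposition~\ref{prop:sym} gives only a partial picture of symmetric ring protocols. We do not know their optimal cost, and for prime $n$ not even its order of growth. Nor do we know whether nested modalities allow a symmetric pull solution.

\begin{thebibliography}{99}

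\bibitem{AGH16}
K.~R. Apt, D. Grossi \& W. van der Hoek (2016): \emph{Epistemic Protocols for Distributed Gossiping}. In: Proceedings of TARK 2015, EPTCS 215, pp.~51--66. arXiv:1606.07516.

\bibitem{AGH18}
K.~R. Apt, D. Grossi \& W. van der Hoek (2018): \emph{When Are Two Gossips the Same? Types of Communication in Epistemic Gossip Protocols}. arXiv:1807.05283.

\bibitem{AW18}
K.~R. Apt \& D. Wojtczak (2018): \emph{Verification of Distributed Epistemic Gossip Protocols}. Journal of Artificial Intelligence Research 62, pp.~101--132.

\bibitem{AW19}
K.~R. Apt \& D. Wojtczak (2019): \emph{Open Problems in a Logic of Gossips}. In: Proceedings of TARK 2019. arXiv:1907.09097.

\bibitem{ADGH14}
M. Attamah, H. van Ditmarsch, D. Grossi \& W. van der Hoek (2014): \emph{Knowledge and Gossip}. In: Proceedings of ECAI 2014, pp.~21--26.

\bibitem{BS72}
B. Baker \& R. Shostak (1972): \emph{Gossips and Telephones}. Discrete Mathematics 2, pp.~191--193.

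\bibitem{HMS72}
A. Hajnal, E.~C. Milner \& E. Szemer\'edi (1972): \emph{A Cure for the Telephone Disease}. Canadian Mathematical Bulletin 15, pp.~447--450.

\bibitem{HS74}
F. Harary \& A.~J. Schwenk (1974): \emph{The Communication Problem on Graphs and Digraphs}. Journal of the Franklin Institute 297, pp.~491--495.

\bibitem{HHL88}
S.~M. Hedetniemi, S.~T. Hedetniemi \& A.~L. Liestman (1988): \emph{A Survey of Gossiping and Broadcasting in Communication Networks}. Networks 18(4), pp.~319--349.

\bibitem{LW21a}
J. Livesey \& D. Wojtczak (2021): \emph{Propositional Gossip Protocols}. In: Proceedings of FCT 2021, Springer.

\bibitem{LW21b}
J. Livesey \& D. Wojtczak (2021): \emph{Minimal Number of Calls in Propositional Protocols}. In: Proceedings of RP 2021, Springer.

\bibitem{Tij71}
R. Tijdeman (1971): \emph{On a Telephone Problem}. Nieuw Archief voor Wiskunde (3) 19, pp.~188--192.

\end{thebibliography}

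\appendix
\section{Proofs}

Part (i) of Theorem~\ref{thm:main} follows from Propositions~\ref{prop:core}, \ref{prop:T1} and~\ref{prop:lower}. Part (ii) is Proposition~\ref{prop:T2}. Part (iii) follows from Propositions~\ref{prop:CS}, \ref{prop:pulllower}, \ref{prop:R5} and~\ref{prop:ringlower}.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $D$ be a strongly connected component of $G$ that no arc enters from outside. Execute enabled calls whose caller is in $D$ for as long as there are any. By termination this stops, with all agents of $D$ disabled. Extend the sequence to a computation.

No call of the extension involves an agent of $D$. Indeed, the first one to do so would have its caller in $D$, since no arc enters $D$, and by Fact~\ref{fact:local}(i) that caller is still disabled. So the agents of $D$ were experts before the extension. Hence every agent outside $D$ had by then taken part in a call, and the caller was in $D$. Thus $D$ is a core.
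\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
Let $D$ be a core. Every agent is reachable from every agent of $D$, so the tree in (iii) exists whenever $r\in D$.

\step{Case 1} $D\neq\Ag$. Choose $x\notin D$ and an agent $r\in D$ with an arc to $x$. Take a spanning tree of the subgraph induced by $D$, directed towards $r$, and declare its vertices other than $r$ active. Attach each agent outside $D\cup\{x\}$ as a passive leaf to an agent of $D$ that has an arc to it.

\step{Case 2} $D=\Ag$. Take a spanning tree of $G$ directed towards some agent $q$, and let $x\neq q$ be a leaf of it. Every agent other than $x$ has a path to $q$ that avoids $x$. Let $r$ be the agent just before $x$ on a shortest path from $q$ to $x$. Then every agent other than $x$ has a path to $r$ that avoids $x$. So $G-x$ has a spanning tree directed towards $r$, and we declare all its vertices other than $r$ active.
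\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T1}]
\mbox{}
\step{Termination} Once a rule has been executed, its guard is false forever. For the $\tell$ rules this is Fact~\ref{fact:know}(ii), and for the others it holds because secrets are never lost. There are $(n-2)+1+(n-2)=2n-3$ rules.

\step{Correctness} Consider the end of a computation, where all guards are false. By Fact~\ref{fact:know}(i),
\begin{equation}\label{eq:tell}
\text{if $\tell(u,v,T)$ is a rule and $u$ holds $T$, then $v$ holds $T$.}
\end{equation}
Also, $\pi(v)$ holds $T_v=\{p_v\}$ for each passive $v$. By induction from the leaves of the first tree, each $v\neq x$ holds $T_v$. In particular $r$ holds $T_r=\Sec\setminus\{p_x\}$, so $x$ is an expert by \eqref{eq:tell}.

Consider the first call involving $x$. Nobody was an expert before it, so it came from the rule $\tell(r,x,T_r)$. Hence $r$ held $T_r$ at that moment and became an expert too. By \eqref{eq:tell} and induction on the depth in the second tree, all other agents are experts.
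\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exits}]
By Fact~\ref{fact:local}(i) the sequence $\cc.(u,x).(w,y)$ is legal. Extend it to a computation $\cc.\ee$, where $\ee$ begins with $(u,x).(w,y)$. Let $\cc'$ consist of one call between $u$ and each agent of $X\setminus\{u,w\}$. These calls need not be legal or follow arcs of the network. We have $|\cc'|=|X|-2\leq|\cc|-1$. We claim that everybody is an expert after $\cc'.\ee$.

A secret owned outside $X$ is held by its owner alone, both after $\cc$ and after $\cc'$. During $\ee$ it therefore spreads in the same way in both sequences, and so it reaches everybody. This applies in particular to $p_x$ and $p_y$.

After $\cc'.(u,x)$ the only holders of $p_x$ are $u$ and $x$, and both hold all secrets owned in $X\setminus\{w\}$. From then on these secrets accompany $p_x$, so they reach everybody. Likewise, after the next call the only holders of $p_y$ are $w$ and $y$, and both hold $p_w$. So $p_w$ reaches everybody, which proves the claim.

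By Fact~\ref{fact:classic} we get $|\cc'.\ee|\geq2n-4$, and hence $|\cc.\ee|\geq2n-3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Among the proper subsets of $\Ag$ that are spanned by some legal sequence, choose a set $M$ of maximum size. Let $\cc$ be a longest legal sequence that spans $M$, and put $N=\Ag\setminus M$.

Suppose first that $N=\{z\}$. Then $|\cc|\geq n-2$, and after $\cc$ only $z$ holds $p_z$. A call adds at most one holder of $p_z$. So a computation extending $\cc$ has at least $n-1$ more calls, and we are done.

From now on let $|N|\geq2$. After $\cc$ every agent of $M$ is disabled. Indeed, an enabled call within $M$ would contradict the choice of $\cc$, and one from $M$ to $N$ would contradict the choice of $M$. Extend $\cc$ by enabled calls within $N$ for as long as there are any, obtaining $\cc.\dd$. The agents of $M$ are still disabled. No call has joined $M$ and $N$, so nobody is an expert. By correctness some call is enabled after $\cc.\dd$, and every such call has its caller in $N$ and its callee in $M$.

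By Fact~\ref{fact:local}(ii), $\dd$ is legal, and every call enabled after $\cc.\dd$ is enabled after $\dd$. We show that $\dd$ spans $N$. Let $(u,x)$ be enabled after $\cc.\dd$, and let $N'$ be the component of $u$ in the graph that $\dd$ forms on $N$. By Fact~\ref{fact:local}(ii), applied to $M\cup N'$, the sequence $\cc.(\dd|N').(u,x)$ is legal. It spans $M\cup N'$, which is larger than $M$ and must therefore be $\Ag$. So $N'=N$, and consequently
\begin{equation}\label{eq:prefix}
|\cc.\dd|\geq(|M|-1)+(|N|-1)=n-2.
\end{equation}

\step{Case 1} Two calls enabled after $\cc.\dd$ have no participant in common. Then Lemma~\ref{lem:exits} applies to $\dd$ and $N$.

\step{Case 2} Any two calls enabled after $\cc.\dd$ share a participant. Pairwise intersecting edges of a bipartite graph have a common vertex, so all these calls have the same caller or all have the same callee. Let $E$ be the set of agents enabled after $\cc.\dd$. If $|E|=1$, let its member make one enabled call. Otherwise there is a common callee $x\in M$, and we let the members of $E$ call $x$ one after another, which is legal by Fact~\ref{fact:local}(i). In both cases these opening calls form a connected graph that contains $E$. Extend the sequence to a computation $\cc.\dd.\ee$, where $\ee$ includes the opening calls.

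An agent outside $E$ stays disabled until it takes part in a call of $\ee$. So the caller of each later call of $\ee$ has already taken part in an earlier call of $\ee$. It follows that the calls of $\ee$ form a connected graph. This graph contains every agent, because nobody is an expert after $\cc.\dd$. Hence $|\ee|\geq n-1$, and by \eqref{eq:prefix} the computation has at least $2n-3$ calls.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T2}]
By Fact~\ref{fact:know}(ii), each of the $2n-2$ rules is executed at most once. At the end of a computation \eqref{eq:tell} holds. By induction from the leaves of the first tree, $r$ is then an expert, and by induction on the depth in the second tree so is everybody else.

The rest is the classical argument \cite{HS74}. Secrets move only along arcs, so strong connectivity is necessary. By the time the first expert appears, each of the other $n-1$ agents has made a call. A push call creates at most one expert, so at least $n-1$ calls follow.
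\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CS}]
We first check that no agent other than $n$ calls before rule (b) is executed. Suppose that only rules (a) have been executed so far. Then each $i<n$ holds only $p_i$, and $n$ does not hold $p_1$. So $F_{i\ominus1}p_i$ and $F_ip_{i+1}$ are false for all $i<n$, and by Fact~\ref{fact:know}(i) the guards of (c) and (d) are false. After (b), agent $n$ is an expert.

\step{Termination} A rule (a), (b) or (c) delivers the secret whose absence its guard requires. A rule (d) is executed only when $n$ is an expert, so it makes its caller an expert. Hence each rule is executed at most once. There are $(n-2)+1+(n-1)+(n-2)=3n-4$ rules.

\step{Correctness} Consider a computation. It contains the call $n\pull1$, because until this call is made the guard of (b) or of some rule (a) is true. We show by induction on $i=1,\ldots,n-1$ that it contains $i\pull(i+1)$. It contains $(i\ominus1)\pull i$, so $K_iF_{i\ominus1}p_i$ is true at the end, by Fact~\ref{fact:know}(ii). The guard of (c) is false at the end, so $i$ holds $p_{i+1}$ and has therefore made a call. Its first call cannot come from (d), so it is $i\pull(i+1)$.

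It follows that $n-1$ has called the expert $n$. Each $i\leq n-2$ holds $p_{i+1}$ at the end, and is an expert because the guard of (d) is false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pulllower}]
In a computation every agent is a callee at least once, since otherwise its secret does not spread. So there is a legal sequence in which exactly two agents, $y$ and $z$, have not been callees. Extend it by enabled calls with callee outside $\{y,z\}$ for as long as there are any, and let $\cc$ be the result. Then $|\cc|\geq n-2$. After $\cc$, only $y$ holds $p_y$, only $z$ holds $p_z$, and every enabled call has callee $y$ or $z$.

Divide $\Ag\setminus\{y,z\}$ into the set $E$ of agents enabled after $\cc$ and the set $W$ of disabled ones. Let each member of $E$ in turn make one call that is enabled after $\cc$. This is legal by Fact~\ref{fact:local}(i), since no member of $E$ takes part in the call of another. Extend the sequence to a computation $\cc.\ee$, where $\ee$ includes these calls. Say that a call of $\ee$ is \emph{fruitful} if it gives its caller one of $p_y,p_z$ that the caller lacked.

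The first call in $\ee$ by a member of $E$ delivers exactly one of $p_y,p_z$, because $y$ and $z$ have not called since $\cc$. So each member of $E$ makes two fruitful calls. Each member of $W\cup\{y,z\}$ makes at least one.

Now let $w\in W$. As $w$ is disabled after $\cc$, it is the callee in the first call of $\ee$ that involves it. At that moment it holds neither $p_y$ nor $p_z$, so this call is not fruitful. Distinct members of $W$ yield distinct calls. Therefore
\[
|\ee|\ \geq\ 2|E|+(|W|+2)+|W|\ =\ 2n-2,
\]
and $|\cc.\ee|\geq3n-4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R5}]
Put $m=(n-1)(n-2)$ and $L=m+n=(n-1)^2+1$. Consider the sequence in which the agents $1,2,\ldots,n,1,2,\ldots$ call their successors in turn. We show that its first $L$ calls make everybody an expert and form the only computation.

\step{Secrets} Let $h(t)=\lceil t/(n-1)\rceil$ for $t\geq1$, and $h(t)=0$ for $t\leq0$. We claim that after call number $t$ its caller $i$ holds exactly the secrets of
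\[
i,\ i\oplus1,\ \ldots,\ i\oplus h(t).
\]
For $-n<t\leq0$ we read this as the true statement that an agent who has not yet called holds only its own secret. For $t\geq1$, the latest call made by the callee has number $t-n+1$, and $h(t-n+1)=h(t)-1$. The previous call made by $i$ has number $t-n$, and $h(t-n)\leq h(t)$. The claim follows by induction.

So the caller is an expert after call $t$ if and only if $h(t)\geq n-1$, that is, $t>m$. In particular all agents are experts after $L$ calls.

\step{Guards} We show by induction that after $t<L$ calls the only enabled agent is the caller of call $t+1$. Initially $F_{i\ominus1}p_i$ is false for all $i$, so only the starting rule has a true guard. After the first call that guard is false forever.

Let $1\leq t<L$ and let $i$ be the caller of call $t$. The agents other than $i$ and $i\oplus1$ remain disabled, by Fact~\ref{fact:local}(i). If $t>m$, then $i$ is an expert and so is disabled. If $t\leq m$, then $h(t-1)<h(t)+1\leq n-1$. By the claim, $i$ holds the secret of $i\oplus h(t)$ and $i\ominus1$ does not. So $i$ is disabled in this case too, by Fact~\ref{fact:know}(i).

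Finally, by Fact~\ref{fact:know}(ii), agent $i\oplus1$ knows that $i$ holds each secret that $i\oplus1$ holds. Its latest call has number $t+1-n\leq m$, so it is not an expert. Hence it is enabled, which completes the induction. After $L$ calls everybody is an expert and all guards are false.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ringlower}]
Visit the agents in the order $1,2,\ldots,n,1,2,\ldots$, and at each visit let the agent call for as long as it is enabled. Number the visits $1,2,\ldots$, and call a visit \emph{busy} if it contains a call. By termination only finitely many calls are made. Once they have all been made, the next $n$ visits find every agent disabled, so the calls form a computation. By correctness it is nonempty. Let $e$ be the last busy visit, and let $b\geq1$ be least such that all of the visits $b,\ldots,e$ are busy.

An agent is disabled at the end of its visit, and only a call by its predecessor can enable it again. So if $s>n$ and visit $s$ is busy, then visit $s-1$ is busy. Hence $b\leq n$.

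The secret $p_b$ can travel only through $b\ominus1,b\ominus2,\ldots,b\ominus(n-1)$, in this order. Let $s_j$ be the visit during which $b\ominus j$ obtains it, so that $s_j\equiv b-j\pmod n$. Visit $b-1$ is not busy or does not exist, so $s_1\geq b-1+n$. Also $s_{j+1}>s_j$, which by the congruences gives $s_{j+1}\geq s_j+n-1$. Thus
\[
e\ \geq\ s_{n-1}\ \geq\ b-1+n+(n-2)(n-1),
\]
and the number of calls is at least $e-b+1\geq(n-1)^2+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
\mbox{}
\step{Part (i)} Let $\rho$ rotate the names of agents and secrets by two positions. Call a legal sequence \emph{balanced} if $\rho$ maps the view of each agent $i$ to the view of $i\oplus2$. The empty sequence is balanced.

Let $\cc$ be balanced and let $i$ be enabled after it. By the symmetry of the protocol and of the semantics, $i\oplus2$ is enabled after $\rho(\cc)$. Since $\rho(\cc)\sim_{i\oplus2}\cc$, it is also enabled after $\cc$. So all $n/2$ agents of the same parity as $i$ are enabled. Their calls have no participants in common, so they can be executed one after another, and the result is again balanced.

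Repeat such rounds until nobody is enabled. In one round a secret moves by at most one position, and it has to reach the opposite agent of the ring. So there are at least $n/2$ rounds, each of $n/2$ calls.

\step{Part (ii)} Suppose that such a solution exists. Some agent is enabled initially, so by symmetry all are. Execute $2\pull3$ and then $1\pull2$, which is legal by Fact~\ref{fact:local}(i). Next let agent $2$ call until it is disabled. Agent $3$ has not called, so agent $2$ holds exactly $p_2$ and $p_3$. We show that agent $2$ is never enabled again. It then never obtains $p_1$, a contradiction.

Without nested modalities, the truth of a guard of agent $2$ after $\cc$ depends only on the set
\[
\Sigma(\cc)=\{\dd(\init)\mid\dd\sim_2\cc\}.
\]
While agent $2$ is disabled, the only call that can involve it is $1\pull2$. So it suffices to prove that $\Sigma(\cc.(1\pull2))=\Sigma(\cc)$ whenever $\cc$ contains a call $1\pull2$ after which the secrets of agent $2$ have not changed.

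The sequences that agent $2$ cannot distinguish from $\cc.(1\pull2)$ are exactly those of the form $\dd.(1\pull2).\ee$, where $\dd\sim_2\cc$ and $\ee$ does not involve agent $2$. After such a $\dd$, agent $1$ already holds all secrets of agent $2$. So $\dd.(1\pull2).\ee$ yields the same distribution of secrets as $\dd.\ee$. The sequences $\dd.\ee$ obtained in this way are exactly those that agent $2$ cannot distinguish from $\cc$. Hence the two sets are equal.
\end{proof}

\end{document}
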